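\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Price of Limiting the Width of Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

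\begin{document}
\maketitle

\begin{abstract}
The Basis Learner of Livni, Shalev-Shwartz and Shamir grows a polynomial
network one layer at a time, and its practical variant keeps at most $\gamma$
nodes per layer. We ask how much depth is needed to make up for this cap. For
centered inputs in $d\geq2$ dimensions and targets with $s$ bounded
derivatives, the depth necessary and sufficient for $L^2$ error $n^{-s}$ is
$\Theta(n)\exp(\Theta(n^{d-1}/\gamma))$. Thus width $d+1$ is universal, but at
any fixed width the error decays only logarithmically in the sample size,
however the nodes and weights are chosen. Adding a large constant to one
first-layer node removes the loss and gives the minimax rate. Using Siegel's
lemma, we prove that no bounded shift avoids exponential depth. In contrast,
reproducing only the sign of the target takes polynomial depth at constant
width.
\end{abstract}

\section{Introduction}

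A recurring finding about neural networks is that depth can stand in for
width. Narrow fully connected networks are universal approximators, even with
polynomial activations \cite{KL20}. For ReLU networks the exchange is also
cheap: answering a question of \cite{Lu17}, Vardi, Yehudai and Shamir
\cite{VYS22} showed that a wide network can be approximated by one of width
$\Ocal(d)$ and polynomial depth.

The Basis Learner \cite{LSS13} relies on such an exchange. Its first layer
computes affine functions of the input. Every later node multiplies a node of
the preceding layer by a node of the first, and is admitted only if it is
linearly independent of the nodes already present. The output is a linear
combination of all the nodes. Since the layers can become huge, the practical
variant keeps only $\gamma$ nodes in each. The justification given in
\cite{LSS13} is that, for data in general position, adding layers still drives
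the training error to zero.

However, any $m$ linearly independent vectors fit $m$ labels, so this says
little about the function being learned. A narrow network discards almost all
monomials of each degree, and it can never go back for them. It is not clear
that it can approximate general functions at any depth.

In this paper, we determine what the cap costs. Consider a target with $s$
bounded derivatives on a $d$-dimensional cube, and an $L^2$ accuracy
$\epsilon=n^{-s}$. We show the following:
\begin{itemize}
\item With the first layer that the algorithm builds on centered data, the
required depth is $\Theta(n)\exp(\Theta(n^{d-1}/\gamma))$, for every
$\gamma\geq d+1$. The lower bound allows arbitrary weights and any rule for
selecting nodes. The hard target is a multiple of $\cos(\lambda\norm{\bx}^2)$.
\item Adding a constant $a$ to one first-layer node divides the exponent by
$a$. Once $a\geq n^{d-1}$, a network of width $d+1$ needs only $\Ocal(n^d)$
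nodes, the same order as a network of unlimited width. Conversely, polynomial
depth at fixed width requires a first layer whose offset or condition number
is at least a power of $n$.
\item For regression from $m$ examples at fixed width, the shift improves the
best attainable squared error from $(\log m)^{-2s/(d-1)}$ to the minimax rate
$m^{-2s/(2s+d)}$.
\item The sign of the target can be reproduced at constant width and
polynomial depth, with no shift.
\end{itemize}

The closest earlier mathematics is the theory of M\"untz approximation, which
concerns prescribed sets of monomials. Our constructions borrow the idea of
incomplete polynomials \cite{Lo77,SV78} from it. The main new ingredients are
two quantitative lower bounds in several variables, one based on a trace
inequality and the other on the arithmetic of the exponents.

\secref{sec:prelim} defines the networks. \secref{sec:main} contains the
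constructions and the lower bounds. \secref{sec:sample} draws the consequences
for regression, and \secref{sec:sign} treats classification.
\secref{sec:muntz} compares our results with M\"untz theory and lists what
remains open.

\section{Preliminaries}\label{sec:prelim}

Fix integers $d\geq2$ and $s\geq1$. The letters $c,C$ denote positive constants
that depend only on $d,s$ and may change from line to line. Let $K=[-1,1]^d$,
and let $\norm{f}_K$ be the $L^2$ norm under the uniform distribution on $K$.
The class $\Fcal_s$ consists of the $C^s$ functions on $\reals^d$ whose partial
derivatives of orders $0,\ldots,s$ are bounded by $1$. For
$\alpha\in\nats^d=\{0,1,\ldots\}^d$, write $\bz^\alpha=\prod_iz_i^{\alpha_i}$
and $|\alpha|=\sum_i\alpha_i$. The \emph{length} of a polynomial is the sum of
the absolute values of its coefficients.

A \emph{first layer} consists of the nodes $1,z_1,\ldots,z_d$, where
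\[
\bz=A(\bx-\bx_0)
\]
and $A$ is invertible. Rescaling a node has no effect on what a network can
compute, so we take the rows of $A$ to be unit vectors. The layer, and any
network built on it, is \emph{centered} if $A$ is orthogonal and $\bx_0\in K$.
The Basis Learner builds a centered layer when the sample mean is subtracted
from the data. Indeed, the all-ones column is then orthogonal to the data
columns, so its SVD step returns the constant and the principal components (we
break ties in the SVD accordingly).

Each node in layer $t\geq2$ is a scalar multiple of the product of a node in
layer $t-1$ and a node in layer $1$. As in \cite{LSS13}, the nodes must be
linearly independent. A network has \emph{width} $\gamma$ if no layer has more
than $\gamma$ nodes, and we always take $\gamma\geq d+1$. Its \emph{depth}
$\Delta$ is the number of layers, not counting the output. It
\emph{$\epsilon$-approximates} $f$ if some linear combination $g$ of its nodes
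has $\norm{f-g}_K\leq\epsilon$.

A product involving the constant node would duplicate an existing node. Hence
layer $t\geq2$ consists of monomials in $\bz$ of degree exactly $t$, and the
possible outputs form the space
\begin{equation}\label{eq:space}
V_\Lambda=\mathrm{span}\{\bz^\alpha:\alpha\in\Lambda\},\qquad
\max_{\alpha\in\Lambda}|\alpha|\leq\Delta,\qquad
\#\{\alpha\in\Lambda:|\alpha|=t\}\leq\gamma\ \text{ for all }t.
\end{equation}
Our lower bounds use nothing else about the network.

We rely on the following classical facts:
\begin{itemize}
\item \emph{Jackson's theorem} \cite{BBL02}. For $f\in\Fcal_s$ and $n\geq1$, some
polynomial of degree at most $n$ is uniformly within $Cn^{-s}$ of $f$ on
$[-1,1]^d$. We also use that a polynomial of degree at most $n$ bounded by $1$
on this cube has length at most $C^n$, as one sees by expanding it in Chebyshev
polynomials.
\item \emph{Markov's inequality}. A univariate polynomial of degree $n$ bounded
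by $1$ on $[-\rho,\rho]$ has derivative bounded by $n^2/\rho$ there.
\item \emph{Van der Corput's lemma} \cite[Ch.~VIII]{St93}. If $\varphi$ is real
and smooth with $|\varphi''|\geq\lambda$ on an interval, and $h$ is smooth and
compactly supported in it, then
$|\int he^{\mathrm{i}\varphi}|\leq C\lambda^{-1/2}\int|h'|$.
\item \emph{Siegel's lemma} \cite[Sec.~2.9]{BG06}. A homogeneous linear system
with $M$ unknowns, at most $M/2$ equations, and integer coefficients bounded by
$B\geq1$ has a nonzero integer solution with entries bounded by $MB$.
\end{itemize}

\section{Narrow Networks: Construction and Analysis}\label{sec:main}

We begin by building a centered narrow network that approximates every smooth
function, at exponential depth. We then prove that this depth cannot be
improved. Lastly, we examine what is gained by changing the first layer.

\subsection{Generic Construction}\label{subsec:construct}

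Fix a centered first layer. In this subsection we divide $\bz$ by $2\sqrt d$,
so that $\bz\in[-1,1]^d$ on $K$, and regard the target $f$ as a function of
$\bz$. This affects only the constants. Write $\bar\bz=(z_2,\ldots,z_d)$.

The plan is to replace each missing term $h(z_1)\bar\bz^\beta$ by one with the
same $\beta$ but a much higher degree in $z_1$. Different values of $\beta$ can
then be handled at different depths.

\subsubsection{Postponing a Term}

We keep the node $z_1^t$ in every layer $t$, and use the other nodes in
\emph{rounds}.

\begin{lemma}\label{lem:round}
Suppose a network has depth $T$ and contains $z_1^T$. Let $T'>T$, and let
$B\subset\nats^{d-1}$ have at most $\gamma-1$ elements. Then the network can be
extended to depth $T'$, with at most $\gamma$ nodes per new layer, so that it
contains $z_1^{T'}$ and spans all polynomials of degree at most $T'$ of the form
$z_1^Th(z_1)\bar\bz^\beta$ with $\beta\in B$.
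\end{lemma}
\begin{proof}
For each $\beta\in B\cup\{0\}$, start a chain at $z_1^T$. Multiply it by the
variables of $\bar\bz^\beta$ one at a time, and then repeatedly by $z_1$,
stopping at layer $T'$. Merge nodes that coincide.
\end{proof}

To make a term divisible by $z_1^T$, we multiply it by a cutoff. For positive
integers $r$ and $1/\theta$, and $v\in[-1,1]$, let
\[
\phi_{r,\theta}(v)=\Pr\left[\mathrm{Binomial}(2r/\theta^2,\,v^2)\geq r\right].
\]
This is a polynomial of degree at most $4r/\theta^2$. It is divisible by $v^r$
and takes values in $[0,1]$. The binomial has mean at least $2r$ if
$|v|\geq\theta$, and at most $r/2$ if $|v|\leq\theta/2$. So Chernoff's bounds
give
\begin{equation}\label{eq:cutoff}
1-\phi_{r,\theta}(v)\leq e^{-r/6}\ \text{ for }|v|\geq\theta,
\qquad
\phi_{r,\theta}(v)\leq e^{-r/6}\ \text{ for }|v|\leq\theta/2.
\end{equation}
In particular, for every $T\geq r$,
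\begin{equation}\label{eq:nested}
0\leq\phi_{r,\theta}\,(1-\phi_{T,\theta/2})\leq e^{-r/6}\quad\text{on }[-1,1].
\end{equation}

\subsubsection{Constructing the Layers}

Let $n=2^J$ and $r=C_1n$, where $C_1$ is a large integer constant. Taking
differences of Jackson polynomials of degrees $1,2,4,\ldots,n$, we get
polynomials $f_0,\ldots,f_J$ such that, on $[-1,1]^d$,
\[
\deg f_k\leq2^k,\qquad|f_k|\leq C2^{-ks},\qquad
\Big|f-\sum_kf_k\Big|\leq Cn^{-s}.
\]
There are at most $(t+1)^{d-1}$ monomials of degree $t$. So we can compute
exactly every $f_k$ with $(2^k+1)^{d-1}\leq\gamma$, by including all monomials
in the initial layers. We then continue with powers of $z_1$ up to depth $r$.

The remaining levels $k$ are treated one after another. Write
$f_k=\sum_{|\beta|\leq2^k}f_{k,\beta}(z_1)\bar\bz^\beta$, and put
$\theta_k=4^{-(s+1)(J-k)}$. Divide the exponents $\beta$ among at most
$C2^{k(d-1)}/\gamma$ rounds. A round that starts at depth $T$ computes, for each
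of its exponents, the term
\[
f_{k,\beta}(z_1)\,\bar\bz^\beta\,\phi_{r,\theta_k}(z_1)\,\phi_{T,\theta_k/2}(z_1).
\]
This term is divisible by $z_1^T$. Since $T\geq r\geq n$, its degree is at most
$T'=21T/\theta_k^2$, and we apply \lemref{lem:round} with this $T'$. The final
depth therefore satisfies
\begin{equation}\label{eq:depth}
\log\frac\Delta r\leq\frac C\gamma\sum_{k=0}^J2^{k(d-1)}(J-k+1)
\leq\frac{Cn^{d-1}}\gamma.
\end{equation}

\paragraph{The Output Layer}
We add up all these terms, together with the exactly computed levels. The
length of $f_k$ is at most $C^n$, so by \eqref{eq:nested} the terms of level $k$
sum to within $C^ne^{-r/6}$ of $f_k\phi_{r,\theta_k}$. By \eqref{eq:cutoff}, the
$L^2$ distance from $f_k\phi_{r,\theta_k}$ to $f_k$ is at most
$C2^{-ks}(\sqrt{\theta_k}+e^{-r/6})$. Moreover,
$2^{-ks}\sqrt{\theta_k}=n^{-s}2^{k-J}$. Summing over $k$, with $C_1$ large
enough, the output $g$ satisfies
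\begin{equation}\label{eq:error}
\norm{f-g}_K\leq Cn^{-s}.
\end{equation}
Note that only the output weights depend on $f$.

\subsection{Analysis}\label{subsec:analysis}

Each round multiplies the depth by at least a constant, in order to serve only
$\gamma-1$ exponents. The next theorem shows that no centered network does
essentially better, even if all its layers are tailored to the target.

\begin{theorem}\label{thm:centered}
Let $0<\epsilon\leq c$, $n=\epsilon^{-1/s}$ and $\gamma\geq d+1$. Then:
\begin{enumerate}
\item\label{i:up} On every centered first layer, there is a network of width
$\gamma$ and depth at most $Cn\exp(Cn^{d-1}/\gamma)$ that
$\epsilon$-approximates every $f\in\Fcal_s$.
\item\label{i:low} There is $f\in\Fcal_s$, depending only on $\epsilon,d,s$,
such that every centered network of width $\gamma$ that $\epsilon$-approximates
$f$ has depth at least $cn\exp(cn^{d-1}/\gamma)$.
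\end{enumerate}
\end{theorem}

Counting parameters cannot prove item \ref{i:low}, because the networks to be
excluded have exponentially many. Instead, we show that at frequency $\lambda$,
a node of degree $t$ is worth only $\lambda/(\lambda+t)$ of a parameter. Define
\[
M_\lambda(\Lambda)=\sum_{\alpha\in\Lambda}\frac{\lambda}{\lambda+|\alpha|},
\qquad h_\lambda(\bx)=\cos(\lambda\norm{\bx}^2).
\]

\begin{proposition}\label{prop:muntz}
There is $c_0=c_0(d)>0$ such that the following holds for every centered first
layer, every finite $\Lambda\subset\nats^d$ and every $\lambda\geq C$. If some
$g\in V_\Lambda$ has $\norm{h_\lambda-g}_K\leq c_0$, then
$M_\lambda(\Lambda)\geq c\lambda^d$.
\end{proposition}

We first set up coordinates in which monomials become exponentials. Fix a set
$\Pcal$ of $2d^2+1$ points in $[-\frac12,\frac12]^d$, no $d+1$ of them on a
hyperplane. By compactness, there is $\delta\in(0,\frac14)$ such that no
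hyperplane passes within $2\delta$ of $d+1$ of these points, and the points are
more than $2\delta$ apart. Consequently, given any $2d$ hyperplanes, some
$\bp\in\Pcal$ is at distance at least $2\delta$ from all of them.

Given any first layer, let $\bb=A\bx_0$, and choose such a $\bp$ for the
hyperplanes $z_i=0$ and $2z_i+b_i=0$, $i=1,\ldots,d$. Let
$\bz^0=A(\bp-\bx_0)$, and define $\bu$ by $z_i=z_i^0e^{u_i}$. We write $g[\bu]$
for a function $g$ expressed in these coordinates, and $Q_t=[-t,t]^d$. Put
\begin{equation}\label{eq:kappa}
\kappa=\norm{A^{-1}}\,(1+\norm{\bx_0})\geq1.
\end{equation}
We have $2\delta\leq|z_i^0|\leq\sqrt d\,(1+\norm{\bx_0})$. So for
$\rho\leq c/\kappa$, the cube $\bu\in Q_{3\rho}$ lies in the ball
$\norm{\bx-\bp}\leq\delta$, and the Jacobian of $\bu\mapsto\bx$ varies over it
by a factor of at most $C$. For centered layers $\kappa\leq1+\sqrt d$. In that
case we fix $\rho$ depending only on $d$, and the Jacobian lies between $c$ and
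$C$.

\begin{lemma}\label{lem:trace}
Let the first layer be centered, let $\psi$ be a smooth complex function
supported in $Q_\rho$, and let $\lambda>0$. Let $B$ be the supremum of the
modulus of the Fourier transform of
\[
\psi^*=\Big(1+\frac d{2\lambda}\Big)\psi-\frac1\lambda\sum_i\partial_i\psi.
\]
Then every $g\in V_\Lambda$ satisfies
$\left|\int g[\bu]\psi(\bu)\,d\bu\right|^2\leq
CB^2M_\lambda(\Lambda)\norm{g}_K^2$.
\end{lemma}
\begin{proof}
In the $\bz$ coordinates, let $\Omega$ be the convex hull of the origin and the
box $\{\bu\in Q_{2\rho}\}$. Give $V_\Lambda$ the inner product of $L^2(\Omega)$,
and let $(e_j)$ be an orthonormal basis. The operator
\[
Lw=w+\frac1\lambda\Big(\inner{\bz,\nabla w}+\frac d2w\Big)
\]
multiplies $\bz^\alpha$ by $1+(|\alpha|+d/2)/\lambda$. So it has an inverse $H$
on $V_\Lambda$, with $\mathrm{tr}\,H\leq M_\lambda(\Lambda)$. Since $\Omega$ is
convex and contains the origin, the divergence theorem gives
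\[
\inner{Lw,w}_\Omega-\norm{w}_\Omega^2
=\frac1{2\lambda}\int_\Omega\mathrm{div}(w^2\bz)\,d\bz\geq0.
\]
Applying this to $w=He_j$ and summing, we obtain
\begin{equation}\label{eq:trace}
\sum_j\norm{He_j}_\Omega^2\leq\sum_j\inner{e_j,He_j}_\Omega
=\mathrm{tr}\,H\leq M_\lambda(\Lambda).
\end{equation}

For $v\in V_\Lambda$ and $\tau\in Q_\rho$, let
$\Psi_\tau(v)=\int v[\bu+\tau]\psi(\bu)\,d\bu$. In the $\bu$ coordinates,
$\inner{\bz,\nabla}$ is $\sum_i\partial_i$. Writing $v=LHv$ and integrating by
parts gives $\Psi_\tau(v)=\int(Hv)[\bu+\tau]\psi^*(\bu)\,d\bu$. This is a
convolution involving only the values of $Hv$ on $Q_{2\rho}$. By Plancherel's
theorem,
\[
\int_{Q_\rho}|\Psi_\tau(v)|^2\,d\tau
\leq B^2\int_{Q_{2\rho}}(Hv)[\bu]^2\,d\bu\leq CB^2\norm{Hv}_\Omega^2.
\]
Sum this over $v=e_j$ and use \eqref{eq:trace}. It follows that some
$\tau\in Q_\rho$ has $\sum_j|\Psi_\tau(e_j)|^2\leq CB^2M_\lambda(\Lambda)$. For
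this $\tau$, Cauchy--Schwarz gives
$|\Psi_\tau(v)|^2\leq CB^2M_\lambda(\Lambda)\norm{v}_\Omega^2$ for all
$v\in V_\Lambda$.

Now take $v(\bz)=g(e^{-\tau_1}z_1,\ldots,e^{-\tau_d}z_d)$. It belongs to
$V_\Lambda$, since this space is spanned by monomials, and
$\Psi_\tau(v)=\int g[\bu]\psi(\bu)\,d\bu$. The dilation maps $\Omega$ into the
convex hull of the origin and $\{\bu\in Q_{3\rho}\}$. This hull lies in the
image of $K$, because $\bx_0\in K$. Hence $\norm{v}_\Omega\leq C\norm{g}_K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:muntz}]
Since $A$ is orthogonal, $\norm{\bx}^2=\sum_i\varphi_i(u_i)$, where
$\varphi_i(u)=(z_i^0e^u+b_i)^2$. By the choice of $\bp$,
\[
|\varphi_i''|=|2z_i(2z_i+b_i)|\geq4\delta^2\quad\text{on }[-\rho,\rho].
\]
Fix a smooth $\chi$ supported in $(-\rho,\rho)$ with $\int\chi=1$, and let
$\psi(\bu)=\prod_i\chi(u_i)e^{\mathrm{i}\lambda\varphi_i(u_i)}$. Then $\psi^*$
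is a sum of $d+1$ products of univariate functions, with the same phases as
$\psi$ and with amplitudes whose derivatives are bounded by $C$. Adding a linear
function to a phase does not change its second derivative. So van der Corput's
lemma, applied in each variable, gives $B\leq C\lambda^{-d/2}$. It also gives
\[
\int h_\lambda[\bu]\psi(\bu)\,d\bu
=\frac12+\frac12\prod_i\int\chi e^{2\mathrm{i}\lambda\varphi_i}
=\frac12+\Ocal(\lambda^{-d/2}).
\]
If $c_0$ is small and $\lambda$ is large, it follows that
$|\int g[\bu]\psi(\bu)\,d\bu|\geq1/4$, while $\norm{g}_K\leq2$.
\lemref{lem:trace} now yields $1/16\leq C\lambda^{-d}M_\lambda(\Lambda)$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:centered}]
Item \ref{i:up} follows from \eqref{eq:depth} and \eqref{eq:error}, applied with
a power of two that is a sufficiently large constant multiple of $n$.

For item \ref{i:low}, let $f$ be $c_1\lambda^{-s}h_\lambda$ times a fixed smooth,
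compactly supported function that equals $1$ on $K$. If $c_1$ is small, then
$f\in\Fcal_s$ for all $\lambda\geq1$. Choose $\lambda=(c_0c_1)^{1/s}n$, so that
$\epsilon=c_0c_1\lambda^{-s}$. By Proposition \ref{prop:muntz}, a network that
$\epsilon$-approximates $f$ has $M_\lambda(\Lambda)\geq c\lambda^d$. Since
$M_\lambda(\Lambda)\leq(\Delta+1)^d$, we get $\Delta\geq c\lambda$. Furthermore,
by \eqref{eq:space},
\[
M_\lambda(\Lambda)\leq1+\gamma\sum_{t=1}^\Delta\frac\lambda{\lambda+t}
\leq1+\gamma\lambda\log\Big(1+\frac\Delta\lambda\Big).
\]
Together these give
$\Delta\geq c(\lambda+\Delta)\geq c\lambda\exp(c\lambda^{d-1}/\gamma)$.
\end{proof}

\begin{remark}[Wide versus Narrow Networks]
A Taylor polynomial of degree $\Ocal(\lambda)$ is within $c_0/2$ of $h_\lambda$
on $K$. It is computed by a network of depth $\Ocal(\lambda)$ and width
$\Ocal(\lambda^{d-1})$. Yet a centered network of constant width needs depth
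$\exp(\Omega(\lambda^{d-1}))$ to imitate this network to accuracy $c_0/2$. This
is the opposite of what happens for ReLU networks \cite{VYS22}.
\end{remark}

\begin{remark}[The Role of Linear Independence]
The lower bound depends on the algorithm's refusal to repeat a node. If copies
were allowed, one could carry the constant through all the layers and start a
fresh chain for every monomial, at polynomial total depth. We show next that
the loss can also be avoided without relaxing any rule of the architecture.
\end{remark}

\subsection{Making Depth Efficient}\label{subsec:shift}

Postponing a term is expensive because $z_1^T$ varies greatly over the data,
and a polynomial of high degree is needed to undo that variation. This suggests
moving $z_1$ far from zero. Doing so does not change the span of the first
layer, so it has no effect when the width is unlimited. For narrow networks, it
matters a great deal.

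\begin{theorem}\label{thm:shift}
Let $0<\epsilon\leq c$, $n=\epsilon^{-1/s}$ and $\gamma\geq d+1$. Then:
\begin{enumerate}
\item\label{j:up} For $a\geq4$, on the first layer $\bz=(x_1+a,x_2,\ldots,x_d)$
there is a network of width $\gamma$ and depth at most
\[
C\Big(n+\frac{n^d}\gamma\Big)\exp\Big(\frac{Cn^{d-1}}{a\gamma}\Big)
\]
that $\epsilon$-approximates every $f\in\Fcal_s$.
\item\label{j:low} There is $f\in\Fcal_s$, depending only on $\epsilon,d,s$,
such that every network of width $\gamma$ and depth $\Delta$ that
$\epsilon$-approximates $f$ satisfies
\[
\kappa\,\gamma\log(2\Delta)\geq c\,\epsilon^{-1/(14(s+d))}.
\]
Here $A$ and $\bx_0$ are arbitrary, and $\kappa$ is defined in \eqref{eq:kappa}.
\end{enumerate}
\end{theorem}

For $\gamma=d+1$ and $a=n^{d-1}$, item \ref{j:up} uses $\Ocal(n^d)$ nodes. This
is optimal for layers that do not depend on the target, since by the classical
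estimates for Kolmogorov widths \cite{Pi85}, a linear space that
$\epsilon$-approximates all of $\Fcal_s$ has dimension at least $cn^d$.

\begin{proof}[Proof of item \ref{j:up}]
We may assume that $n$ is an integer. Given $T$, let
$M=\lceil8T/a\rceil+C_1n$, and let $\phi_T(v)$ be $(1+v/a)^T$ times the Taylor
polynomial of degree $M$ of $(1+v/a)^{-T}$ at $0$. On the complex disc
$|v|\leq2$ we have $|1+v/a|^{-T}\leq e^{4T/a}$. So Cauchy's estimates give, for
$v\in[-1,1]$,
\[
|1-\phi_T(v)|\leq e^{T/a}e^{4T/a}2^{-M}\leq2^{-C_1n}.
\]
Write a Jackson polynomial for $f$ as
$\sum_{|\beta|\leq n}p_\beta(x_1)\bar\bz^\beta$, and divide the exponents
$\beta$ among $\ell\leq1+Cn^{d-1}/\gamma$ rounds, the first starting at depth
$1$. A round that starts at depth $T$ computes the terms
$p_\beta(x_1)\phi_T(x_1)\bar\bz^\beta$. These are divisible by $z_1^T$, so
\lemref{lem:round} applies with $T'=T+M+n\leq(1+8/a)T+Cn$. The final depth is at
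most $Cn\ell e^{8\ell/a}$. The uniform error is at most
$Cn^{-s}+C^n2^{-C_1n}$, which is $\Ocal(n^{-s})$ for large $C_1$. Replacing $n$
by a constant multiple completes the proof.
\end{proof}

Item \ref{j:low} needs a new argument. The proof of \lemref{lem:trace} used
control of $g$ all the way to $\bz=0$, and that point may now be far from the
data. We will instead construct a well-behaved function on a small cube that is
orthogonal to every node. The construction exploits the fact that the exponents
are integers.

For $R=1,2,4,\ldots$, let $\Lambda_R=\{\alpha\in\Lambda:R\leq|\alpha|<2R\}$.
Call $S\subseteq\Lambda_R$ \emph{$k$-separated} if for each $\alpha\in S$ there
is an integer polynomial $P_\alpha$, of degree at most $k$ and length at most
$(2R)^{2k}$, that vanishes on $S\setminus\{\alpha\}$ but not at $\alpha$. Any
set of at most $k$ points is $k$-separated: for each $\beta\neq\alpha$, use a
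factor $X_i-\beta_i$ with $\beta_i\neq\alpha_i$. The next lemma does much
better, after discarding a hypersurface whose degree does not depend on $R$.

\begin{lemma}\label{lem:split}
Let $\Lambda$ satisfy \eqref{eq:space}, let $q\geq\gamma$ be an integer, and let
$k=\lfloor3\gamma R/q\rfloor$. Then $\Lambda_R=Z\cup S_1\cup S_2$, where $Z$
lies in the zero set of a nonzero polynomial of degree at most $4q^3$, and
$S_1,S_2$ are $k$-separated. If $\gamma R<4q^2$, then $S_1,S_2$ can be taken
empty.
\end{lemma}
\begin{proof}
Let $N=\gamma R\geq|\Lambda_R|$. If $N<4q^2$, cover $\Lambda_R$ by $N$
hyperplanes. So assume $N\geq4q^2$, which implies $R\geq4q$.

As long as some nonzero polynomial of degree at most $4q$ vanishes on at least
$N/q^2$ of the remaining points, move those points to $Z$. This happens at most
$q^2$ times, so the product of the polynomials has degree at most $4q^3$. Let
$S$ be what is left. Divide it into $G\leq N/(2q^2)$ groups of at most $4q^2$
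points each.

As $d\geq2$, we can choose $8q^2$ monomials of degree at most $4q$. Their values
on $S$ are integers bounded by $(2R)^{4q}$. By Siegel's lemma, each group $Y$
lies in the zero set of a nonzero integer polynomial $P_Y$ of degree at most
$4q$ and length at most $(8q^2)^2(2R)^{4q}\leq(2R)^{8q}$.

For $\alpha\in S$, let $\ell(\alpha)$ be the number of groups with
$P_Y(\alpha)=0$. Each $P_Y$ has fewer than $N/q^2$ zeros in $S$, so
$\sum_\alpha\ell(\alpha)\leq N^2/(2q^4)$. Therefore the set
$S_2=\{\alpha\in S:\ell(\alpha)>N/(4q^3)\}$ has at most $2N/q$ points, and is
$k$-separated.

For $\alpha\in S_1=S\setminus S_2$, multiply together all the $P_Y$ that do not
vanish at $\alpha$. The other groups contain at most $4q^2\ell(\alpha)\leq N/q$
points. For each of these points except $\alpha$, include a linear factor as
above. The product vanishes on $S\setminus\{\alpha\}$ and not at $\alpha$.
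Charge $4q$ for each $P_Y$ and $1$ for each linear factor. The total charge is
an integer not exceeding $4qG+N/q\leq3N/q$, so it is at most $k$. A factor with
charge $j$ has degree at most $j$ and length at most $(2R)^{2j}$. Since length
is submultiplicative, $S_1$ is $k$-separated.
\end{proof}

For a compactly supported signed measure $\mu$ on $\reals^d$, let $\norm{\mu}$
be its total variation, and let
$\tilde\mu(\alpha)=\int e^{\inner{\alpha,\bu}}d\mu(\bu)$. This transform turns
convolution into multiplication, and turns $-\partial_i$ into multiplication by
$\alpha_i$. We write $\delta_\bu$ for the unit mass at $\bu$.

\begin{lemma}\label{lem:annihilate}
Let $\Lambda$ satisfy \eqref{eq:space}, and let $0<\rho\leq1$. There is a
continuous $\psi$, supported in $Q_{3\rho}$, such that
$\int\psi(\bu)e^{\inner{\alpha,\bu}}d\bu=0$ for all $\alpha\in\Lambda$,
$|\psi|\leq5/4$ everywhere, and $\psi\geq1/4$ on $Q_{r_0}$, where
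$r_0=c\,(\rho/(\gamma\log(2\Delta)))^{14}\leq\rho$.
\end{lemma}
\begin{proof}
Apply \lemref{lem:split} to every power of two $R\leq\Delta$, with
$q=\lceil C_2\gamma\log^2(2\Delta)/\rho\rceil$ for a large constant $C_2$. There
are at most $\log_2(2\Delta)$ such values of $R$.

We first treat a nonempty $k$-separated set $S\subseteq\Lambda_R$ produced by the
lemma. In this case $R\geq4q\geq12$, $k\geq12$ and $|S|\leq R^2$. Let $\eta$ be
the uniform probability measure on $Q_{1/R}$, and $\eta^{*k}$ its $k$-fold
convolution. We have $\tilde\eta\geq1$ by Jensen's inequality, and
$\norm{\partial_i\eta}=R$. For $\alpha\in S$, define
\[
\mu_\alpha=\frac{P_\alpha(-\partial)\,\eta^{*k}}{P_\alpha(\alpha)\,\tilde\eta(\alpha)^k}.
\]
Then $\tilde\mu_\alpha$ equals $1$ at $\alpha$ and $0$ on the rest of $S$. The
number $P_\alpha(\alpha)$ is a nonzero integer, so the denominator has modulus
at least $1$. Placing each derivative on a different copy of $\eta$, we get
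$\norm{\mu_\alpha}\leq(2R)^{3k}$. Now put $\tau=4k\log(2R)/R$ and
\[
\sigma_S=\sum_{\alpha\in S}e^{-\tau|\alpha|}\,
\delta_{(\tau,\ldots,\tau)}*\mu_\alpha.
\]
Then $\tilde\sigma_S=1$ on $S$, and $\norm{\sigma_S}\leq R^2(2R)^{-k}\leq R^{-3}$.
The support of $\sigma_S$ lies in $Q_t$, where
$t=\tau+k/R\leq15\gamma\log(2R)/q$.

Let $\nu$ be the convolution of the measures $\delta_0-\sigma_S$ over all these
sets $S$, with $\nu=\delta_0$ if there are none. Its transform vanishes on each
of the sets. Its support lies in $Q_\rho$ if $C_2$ is large. Since there are at
most two sets for each power of two $R\geq12$,
\[
\norm{\nu-\delta_0}\leq\prod_S(1+\norm{\sigma_S})-1\leq1/4.
\]

The remaining exponents, including $0$, are zeros of a single nonzero
polynomial $P$ of degree at most $D=\lceil5q^3\log_2(2\Delta)\rceil$. Let
\[
\psi_0=P(-\partial)\prod_i\max\{0,\rho^2-u_i^2\}^{D+1}.
\]
This function is continuous and supported in $Q_\rho$. Its transform is $P$
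times a positive function. So the transform vanishes at the remaining
exponents, and $\psi_0\not\equiv0$. Scale $\psi_0$ so that
$\max\psi_0=\max|\psi_0|=1$. On $Q_\rho$ it is a polynomial of degree at most
$2D+2$ in each variable, so by Markov's inequality it is
$(CD^2/\rho)$-Lipschitz. Translate it so that its maximum is at the origin. This
preserves the zeros of the transform, and the support now lies in $Q_{2\rho}$.
We have $\psi_0\geq1/2$ on $Q_{c\rho/D^2}$, and
$D^2/\rho\leq C\rho^{-7}\gamma^6\log^{14}(2\Delta)$. The function
$\psi=\psi_0*\nu$ is uniformly within $1/4$ of $\psi_0$, so it has all the
required properties.
\end{proof}

\begin{proof}[Proof of item \ref{j:low} of \thmref{thm:shift}]
Fix a nonzero function $h\geq0$ in $\Fcal_s$ that is supported in the unit ball.
For $\lambda\geq1/\delta$, let
\[
f(\bx)=\lambda^{-s}\sum_{\bp\in\Pcal}h(\lambda(\bx-\bp))\in\Fcal_s.
\]
Given a network, use the coordinates $\bu$ of Subsection \ref{subsec:analysis}
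with $\rho=c/\kappa$, and take $\psi$ from \lemref{lem:annihilate}. Only the bump
at the chosen point $\bp$ meets $Q_{3\rho}$. On that bump
$|z_i/z_i^0-1|\leq1/(2\delta\lambda)$, so the bump lies in
$Q_{1/(\delta\lambda)}$. Suppose that $1/(\delta\lambda)\leq r_0$. Every output
$g$ is orthogonal to $\psi$, and so
\[
\frac54\int_{Q_{3\rho}}\big|f[\bu]-g[\bu]\big|\,d\bu
\geq\int f[\bu]\psi(\bu)\,d\bu\geq\frac14\int_{Q_{3\rho}}f[\bu]\,d\bu.
\]
The Jacobian varies by a bounded factor over $Q_{3\rho}$. Returning to $\bx$ and
applying Cauchy--Schwarz, we get $\norm{f-g}_K\geq c_2\lambda^{-s-d}$.

Choose $\lambda$ so that $c_2\lambda^{-s-d}=2\epsilon$. Then any network that
$\epsilon$-approximates $f$ must have
$\lambda<1/(\delta r_0)\leq C(\kappa\gamma\log(2\Delta))^{14}$, as claimed.
\end{proof}

\section{Sample Complexity}\label{sec:sample}

Bounds on depth translate directly into bounds on sample size. The Basis Learner
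requires its nodes to be independent \emph{on the training set}, so with $m$
examples it builds at most $m$ layers.

Suppose the examples $(\bx_j,y_j)$ are independent, with $\bx_j$ uniform on $K$,
$|y_j|\leq2$, and $\mathbb{E}[y_j\mid\bx_j]=f(\bx_j)$ for some $f\in\Fcal_s$. The
excess squared loss of a predictor $g$ is $\norm{f-g}_K^2$.

\begin{corollary}
Let $\gamma\geq d+1$ and $m\geq2$. Then:
\begin{enumerate}
\item\label{k:1} There is $f\in\Fcal_s$ such that every output $g$ of every
centered network of width $\gamma$ and depth at most $m$ has
\[
\norm{f-g}_K^2\geq c\,(\gamma\log m)^{-2s/(d-1)}.
\]
In particular, this holds for the width-limited Basis Learner on centered data,
for every sample of size $m$, every loss and every regularizer, even without
label noise.
\item\label{k:2} For fixed $\gamma$ and large $m$, a centered network of width
$\gamma$ with at most $m$ nodes can be trained to expected excess loss
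$\Ocal((\gamma\log m)^{-2s/(d-1)})$, uniformly over $\Fcal_s$.
\item\label{k:3} For fixed $\gamma$ and large $m$, a network of width $\gamma$
with at most $m$ nodes and one shifted first-layer node can be trained to
expected excess loss $\Ocal(m^{-2s/(2s+d)})$, uniformly over $\Fcal_s$.
\end{enumerate}
\end{corollary}
\begin{proof}
For item \ref{k:1}, apply item \ref{i:low} of \thmref{thm:centered} with $n$ a
large constant multiple of $(\gamma\log m)^{1/(d-1)}$. The required depth then
exceeds $m$.

For the other items, let $(e_i)$ be an orthonormal basis of $V_\Lambda$ under
the uniform distribution, and output
$g=\sum_i\big(\frac1m\sum_jy_je_i(\bx_j)\big)e_i$. Each coefficient is unbiased
and has variance at most $4/m$. So if the network $\epsilon$-approximates $f$,
then $\mathbb{E}\norm{f-g}_K^2\leq\epsilon^2+4|\Lambda|/m$. For item \ref{k:2},
use \thmref{thm:centered} with $n$ a small constant multiple of
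$(\gamma\log m)^{1/(d-1)}$, so that $|\Lambda|\leq\sqrt m$. For item \ref{k:3},
use \thmref{thm:shift} with $n=m^{1/(2s+d)}$ and $a=n^{d-1}$, so that
$|\Lambda|=\Ocal(n^d)$.
\end{proof}

The rate in item \ref{k:3} is the minimax rate for nonparametric regression
\cite{St82}. Thus a fixed width need not cost anything in the rate, but with the
principal components as a first layer, the required sample size is exponential
in a power of $1/\epsilon$.

\section{Classification}\label{sec:sign}

The experiments in \cite{LSS13} measure classification error, which depends only
on the sign of the output. For this criterion there is no exponential barrier.
The reason is that widely spaced monomials can be weighted so that each dominates
in its own small region. This idea is familiar from Viro's patchworking
\cite{Vi84} and from rational M\"untz approximation \cite{So76}.

\begin{theorem}
Let $0<\epsilon\leq c$. On every centered first layer there is a network of width
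$2^d+1$ and depth at most $C\epsilon^{-7(2d+1)}$ with the following property. For
every $f\in\Fcal_1$ it has an output $g$ such that, for uniform $\bx\in K$,
\[
\Pr\big[\,|f(\bx)|\geq\epsilon\text{ and }f(\bx)g(\bx)\leq0\,\big]\leq C\epsilon.
\]
\end{theorem}
In particular, for labels $\pm1$ with conditional mean $f$, the sign of $g$ is
within $\Ocal(\epsilon)$ of the Bayes error.
\begin{proof}
Rescale $\bz$ as in Subsection \ref{subsec:construct}. Let
$M=\lceil\epsilon^{-7}\rceil$, $W=2dM(M+1)^{d-1}$, $N_1=MW^2$, and
$N_2=\cdots=N_d=M$. Keep the powers of $z_1$ in all layers. At each positive
multiple $T\leq2N_1$ of $2dM$, start a chain from $z_1^T$ to $\bz^\alpha$, where
$\alpha=(T,\beta)$ and $\beta$ runs cyclically through $\{0,2,\ldots,2M\}^{d-1}$.
From $\bz^\alpha$, branch out to all $\bz^{\alpha+e}$ with $e\in\{0,1\}^d$. Each
such stage takes at most $2dM$ layers, so the width and depth are as stated.

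Associate with $\alpha$ the point $\bp=(\alpha_i/N_i)_i$, and use only those
$\alpha$ with $\bp\in[\epsilon/2,2]^d$. Define
\[
F_\alpha(\bz)=\sum_{\sigma\in\{\pm1\}^d}f(\sigma_1p_1,\ldots,\sigma_dp_d)
\prod_i\frac{1+\sigma_iz_i/p_i}2,
\qquad
g(\bz)=\sum_\alpha F_\alpha(\bz)\prod_i\Big(\frac{\mathrm{e}\,z_i}{p_i}\Big)^{\alpha_i}.
\]
Then $g$ is an output of the network. Outside a set of probability $C\epsilon$,
all $|z_i|$ lie in $[\epsilon,1]$. Fix such a point with $|f(\bz)|\geq\epsilon$.
The exponents $\alpha_i$ are even, so $g(\bz)$ is a positive multiple of
$\sum_\alpha F_\alpha(\bz)\exp(-I_\alpha)$, where
\[
I_\alpha=\sum_iN_i\Big(|z_i|-p_i+p_i\log\frac{p_i}{|z_i|}\Big).
\]
By Taylor's theorem in $p_i$, each bracket lies between $(p_i-|z_i|)^2/4$ and
$(p_i-|z_i|)^2/\epsilon$.

Call $\alpha$ \emph{near} if $|p_i-|z_i||\leq\epsilon^3$ for all $i$. For near
$\alpha$ we have $F_\alpha(\bz)=f(\bz)+\Ocal(\epsilon^2)$, which has the sign of
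$f(\bz)$ and modulus at least $\epsilon/2$. Every $\beta$ recurs with period $W$,
so some $\alpha$ has $|p_1-|z_1||\leq W/N_1$ and $|p_i-|z_i||\leq1/M$ for
$i\geq2$. This $\alpha$ is near, and $I_\alpha\leq d/(M\epsilon)\leq1$. Hence the
near terms contribute at least $\epsilon/6$, with the correct sign. Every other
term has $I_\alpha\geq M\epsilon^6/4\geq1/(4\epsilon)$ and
$|F_\alpha(\bz)|\leq(C/\epsilon)^d$. There are at most $N_1$ terms, so for small
$\epsilon$ these contribute less than $\epsilon/6$ in total.
\end{proof}

\section{Relation to M\"untz Approximation}\label{sec:muntz}

M\"untz's theorem says that distinct positive integer powers $x^{t_j}$ span a
dense subspace of $L^2[0,1]$ exactly when $\sum_j1/t_j=\infty$. The quantity
$\gamma\log\Delta$ in our bounds is this sum, taken over the nodes of the
network. Our results relate to this theory as follows:
\begin{itemize}
\item In one variable, rates of approximation are given by the M\"untz--Jackson
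theorems of Newman \cite{Ne65} and von Golitschek \cite{vG69}. The work we know
of in several variables, such as \cite{He71,OK87,Kr94}, gives conditions for
density. Proposition \ref{prop:muntz} is a quantitative necessary condition for
arbitrary sets of integer exponents, and \thmref{thm:centered} shows that it is
attained, up to constants, at every width. In addition, one target is hard for
all exponent sets at once. This is essential here, because the algorithm picks
its nodes after seeing the labels.
\item The operator $H$ in \lemref{lem:trace} is a multivariate relative of the
Hardy operator. Agler and McCarthy \cite{AM22} showed that the invariant
subspaces of the Hardy operator on $L^2[0,1]$ are exactly the limits of spans of
powers. We use the trace of $H$ to bound the effective dimension of such a span.
\item That polynomials without low-order terms can approximate away from the
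origin is the basic fact about incomplete polynomials \cite{Lo77,SV78}. Our
constructions add the scheduling of terms by rounds and the choice of cutoffs
across scales. Nearly constant affine forms, as in item \ref{j:up} of
\thmref{thm:shift}, are also known to add power to narrow algebraic branching
programs \cite{BIZ18}.
\item Building annihilating measures from products of elementary transforms is
standard in one variable \cite{LK71}. With one factor per exponent, the support
has size of order $\sum1/|\alpha|$, which here is about $\gamma\log\Delta$ and
does not fit in the domain. \lemref{lem:split} lets a factor of degree $4q$
remove $4q^2$ exponents. This is where the lower bound uses $d\geq2$.
\end{itemize}

Several questions remain. Our upper bounds concern the architecture, and they use
very large output weights. We do not claim that the greedy rule of \cite{LSS13}
finds these networks, or that they are numerically stable. The exponent in item
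\ref{j:low} of \thmref{thm:shift} is not optimized, and we do not know whether
item \ref{j:up} gives the true dependence on $a$. Finally, on uncentered data
with $\gamma>d$, the SVD can produce $d+1$ nonconstant first-layer nodes. Our
lower bounds do not cover that case.

\end{document}
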